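# The Tracking Error of Branching Particle Filters for Many Assets at Ultra-High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high dimension, the weights of a particle filter collapse unless the number of particles is exponentially large. We determine how well the filter tracks the signal with fewer particles. The setting is the filtering micromovement model for $d$ independent, identical assets. The trading intensity is first sent to infinity, which turns the model into a Brownian motion observed in white noise. The filter has $n$ particles, $2\le n\le e^d$, which move like the signal and branch with a fixed period $\delta\le1$. For every unbiased branching rule with constant population and every $\delta\ge\sqrt{\log n/d}$, the long-run mean square error is of exact order $d\delta/\log n$ times that of the optimal filter. For multinomial branching, that is, for the bootstrap filter, no shorter period improves the order. Its best error is therefore of exact order $\sqrt{d/\log n}$ times the optimal one. The same holds for negatively correlated rules, including constant-population minimal variance branching, among periods $\delta\ge(d\log n)^{-1/2}$. All constants are universal.

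2020 *Mathematics Subject Classification.* Primary: 60G35; Secondary: 65C35, 93E11, 60K35, 91G60.

Key Words: Particle filters, branching, curse of dimensionality, counting process, Gaussian width, relative entropy, ultra-high frequency data.

## 1 Introduction

In the filtering micromovement (FM) model of Zeng [18], the value of an asset is a hidden diffusion. The trades at each price level form a counting process whose intensity depends on that value. Xiong and Zeng [17] approximate the resulting filter by $n$ branching particles. For one asset and a fixed horizon, they obtain an error of order $n^{-1/2}$ as the branching period $\delta$ tends to zero.

For one asset the filter can also be computed on a grid, so the case for particles rests on portfolios with many assets. There the main obstacle is dimension. Bengtsson, Bickel and Li [2] and Snyder et al. [15] show, in basic examples, that one reweighting step puts almost all weight on a single particle unless $n$ is exponentially large. Chatterjee and Diaconis [6] identify the sample size that importance sampling needs in general.

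These results concern a single step, and they leave two questions open. The first is whether frequent branching removes the obstacle. The FM model suggests that it might, because each trade concerns only one asset. Also, for static problems, many small reweighting steps combined with Markov chain moves are known to give polynomial cost [3]. The second question is how large the error is when $n$ is not exponential, as in every application.

The closest earlier work is that of Surace, Kutschireiter and Pfister [16]. They study continuous-time filters, and argue by scaling estimates and simulations that resampling does not remove the exponential cost. Positive results are known for other algorithms, such as localized filters [14] and filters whose proposals use the observations [12]. Frequent resampling in fixed dimension is studied in [7], and an obstruction for repeated multinomial resampling appears in [19]. We know of no earlier result that gives the order of the long-run error of the ordinary filter jointly in $d$ and $n$.

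In this paper, we answer both questions for independent, identical assets in the ultra-high frequency limit. Let $R$ be the long-run mean square error of the particle filter divided by that of the optimal filter. For the bootstrap filter with periodic branching, we prove that
$$\inf_{0<\delta\le1}R\ \asymp\ \sqrt{\frac d{\log n}},\qquad 2\le n\le e^d. \tag{1}$$
Thus a bounded loss requires exponentially many particles, however short the period is. On the other hand, the loss with few particles is only polynomial: two particles track the signal over arbitrarily long horizons within a factor of order $\sqrt d$. For all unbiased rules with constant population, we prove $R\asymp d\delta/\log n$ when $\sqrt{\log n/d}\le\delta\le1$. For negatively correlated rules, (1) holds with the infimum restricted to $\delta\ge(d\log n)^{-1/2}$.

In this regime the particle measure is far from the optimal filter, so the usual martingale expansion is of no use. Two other estimates replace it. Lemma 2 shows that selection contracts the Gaussian width of the particle cloud, which limits how much observation noise the cloud can fit. Lemma 7 shows that keeping up with the signal requires a certain relative entropy within the cloud, while $n$ points can carry at most $\log n$.

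Section 2 describes the model and its limit. Section 3 defines the particle system and states the theorems. Sections 4 and 5 prove the upper and lower bounds. Section 6 derives the limit from the FM model, and Section 7 concludes.

The letter $K$ denotes a positive universal constant that may change from line to line. We write $A\asymp B$ when $K^{-1}B\le A\le KB$.

## 2 The Model and Filtering Equations

### 2.1 The Filtering Micromovement Model for $d$ Assets

**Assumption 1** The values $X^{(1)},\dots,X^{(d)}$ are independent solutions of
$$dX^{(l)}_t=\mu(X^{(l)}_t)dt+\sigma(X^{(l)}_t)dB^{(l)}_t,\qquad X^{(l)}_0=x_0,$$
where $\mu$ and $\sigma$ are Lipschitz and $\sigma_0=\sigma(x_0)>0$.

**Assumption 2** The process $Y_k^{(l)}$ counts the trades of asset $l$ at price level $k=1,\dots,k_0$. Given $X$, these are independent Poisson processes with intensities $\lambda h_k(X_t^{(l)})$. The functions $h_k$ are positive, bounded and continuously differentiable, and
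$$I=\sum_{k}h_k'(x_0)^2/h_k(x_0)>0.$$

In the notation of [17], $\lambda h_k(x)=a(x)p(y_k|x)$. Thus $h_k$ contains the trading noise, and $\lambda$ sets the trading frequency. The likelihood of a path $x$ on $(s,t]$ is proportional to
$$M_{s,t}(x)=\exp\Big\{\sum_{l,k}\int_s^t\log h_k(x^{(l)}_r)\,dY_k^{(l)}(r)-\lambda\sum_{l,k}\int_s^th_k(x_r^{(l)})\,dr\Big\}. \tag{2}$$
By the Kallianpur–Striebel formula, the optimal filter is obtained by weighting the law of $X$ with $M_{0,t}$.

### 2.2 The Ultra-High Frequency Limit

For large $\lambda$, the natural units of time and value are
$$t_\lambda=(\sigma_0^2\lambda I)^{-1/2},\qquad x_\lambda=\sigma_0t_\lambda^{1/2}. \tag{3}$$
In these units, the FM model approaches the following *limit model*:
$$X\text{ is a standard Brownian motion in }\mathbb R^d,\qquad X_0=0,\qquad dY_t=X_tdt+dW_t. \tag{4}$$
Here $W$ is a standard Brownian motion independent of $X$. The likelihood becomes
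$$M_{s,t}(x)=\exp\Big\{\int_s^tx_r\cdot dY_r-\frac12\int_s^t|x_r|^2dr\Big\}. \tag{5}$$
The optimal filter for (4) is the Kalman–Bucy filter, with mean square error $d\tanh t$. Its long-run error per asset is one, and its memory is one unit of time.

## 3 A Branching Particle System

The same algorithm is used in both models.

**Step 0, Initializing:** Put $n$ particles at $X_0$.

**Step 1, Simulating:** In period $j$, which is $[j\delta,(j+1)\delta)$, move the particles $X^1,\dots,X^n$ independently with the dynamics of the signal.

**Step 2, Weighting:** Give particle $i$ the weight $w_i(t)\propto M_{j\delta,t}(X^i)$, normalized to sum to one. Estimate $X_t$ by $m_t=\sum_iw_i(t)X^i_t$.

**Step 3, Branching:** At the end of the period, replace particle $i$ by $\xi_i$ copies, where $\sum_i\xi_i=n$. Return to Step 1.

The rule that selects $(\xi_i)$ may use the past observations, the history of all particles, and independent random numbers. Write $w_i$ for the weights just before branching.

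**Definition 1** *In the following conditions, laws and moments are conditional on everything that precedes the branching. A rule is*

- *unbiased if $E\xi_i=nw_i$;*
- *negatively correlated if it is unbiased, $\mathrm{Var}(\xi_i)\le nw_i$, and $\mathrm{Cov}(\xi_i,\xi_{i'})\le0$ for $i\ne i'$;*
- *multinomial if the $n$ parents are drawn independently with probabilities $(w_i)$.*

Multinomial, residual and stratified rules are negatively correlated; see [11].

**Remark 1** In [17], each $\xi_i$ is one of the two integers nearest to its mean, and the $\xi_i$ are independent, so the population fluctuates. Since we study long horizons, we keep it constant. The constant-population version of this minimal variance rule is negatively correlated; see [1, Section 9.2].

**Definition 2** *In the limit model, the risk over $J$ periods is*
$$R_J=\frac1{dJ\delta}\int_0^{J\delta}E|m_t-X_t|^2dt.$$
*Put $\underline R=\liminf_{J\to\infty}R_J$ and $\overline R=\sup_JR_J$.*

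Optimality of the Kalman–Bucy filter gives $\underline R\ge1$. From now on,
$$2\le n\le e^d,\qquad0<\delta\le1,\qquad L=\log n,\qquad\delta_*=\sqrt{L/d}. \tag{6}$$

**Theorem 1** *In the limit model, under (6), every unbiased rule satisfies*
$$\frac1K\,\frac{d\delta}L\ \le\ \underline R\ \le\ \overline R\ \le\ K\Big(\frac{d\delta}L+\frac L{d\delta^3}\Big).$$
*In particular, $\underline R\asymp\overline R\asymp d\delta/L$ for $\delta_*\le\delta\le1$.*

So the risk falls in proportion to the period, down to order $\sqrt{d/L}$ at $\delta=\delta_*$. The next theorem shows that the gain stops there.

**Theorem 2** *In the limit model, under (6), the multinomial rule satisfies*
$$\underline R\ge K^{-1}\sqrt{d/L}$$
*for every $\delta$. Every negatively correlated rule satisfies $\underline R\ge K^{-1}\min\{\sqrt{d/L},\,d\delta\}$.*

Together, the two theorems give (1). Equivalently, let $M$ lie between a large universal constant and $\sqrt d$. The least $n$ for which the bootstrap filter, with its best period, has risk at most $M$ satisfies $\log n\asymp d/M^2$.

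The last theorem transfers these results to the FM model.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold. Fix $d,n,\delta$ and $J$. Use an unbiased rule whose offspring law is a fixed function of the weights, continuous at Lebesgue almost every weight vector. Branch with period $\delta t_\lambda$, and put $T_\lambda=J\delta t_\lambda$. Then*
$$\lim_{\lambda\to\infty}\frac1{d\,x_\lambda^2T_\lambda}\int_0^{T_\lambda}E|m_t-X_t|^2dt=R_J.$$
*For the optimal filter, the corresponding limit is $(J\delta)^{-1}\int_0^{J\delta}\tanh t\,dt$, which tends to one as $J\to\infty$.*

**Remark 2** In Theorem 3, the limit $\lambda\to\infty$ is taken first. Each period therefore contains many trades, however small $\delta$ is.

Each of the next three sections gives its idea and lemmas first, followed by a subsection of proofs.

## 4 The Upper Bound

Sections 4 and 5 concern the limit model with an unbiased rule.

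Consider period $j$, with time $t\in[0,\delta]$ measured from its start. Let $\mathcal F_j$ be all information at its start, after branching. Let $B$, $B_i$ and $W$ be the increments of the signal, of particle $i$ and of the noise. We add a superscript $j$ when the period must be specified. The error of particle $i$ is
$$u_i(t)=x_i+b_i(t),\qquad b_i=B_i-B,$$
where $x_i$ is $\mathcal F_j$-measurable. Dividing (5) by the likelihood of the true path shows that $w_i\propto e^{\ell_i}$, where
$$\ell_i=\ell(u_i),\qquad\ell(u)=\int_0^\delta u\cdot dW-\frac12\int_0^\delta|u|^2dt. \tag{7}$$
The paths $u_i$ are independent of $W$.

Let $\hat x_i$ be a unit vector with $x_i=|x_i|\hat x_i$. Call $i$ a *survivor* if $\xi_i\ge1$. Define
$$\zeta=\max_i\sup_t|\hat x_i\cdot b_i(t)|,\qquad\chi=\max_i\sup_t|b_i(t)|,\qquad\Delta=\max_i\ell_i-\min_{i\text{ survivor}}\ell_i.$$
For a Brownian motion $W'$ independent of $\mathcal F_j$ and the $b_i$, put
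$$\psi(W')=\max_i\Big|\int_0^\delta b_i\cdot dW'\Big|+\max_i|b_i(\delta)\cdot W'_\delta|,\qquad\psi=\psi(W).$$
For all $s,t\in[0,\delta]$, we have
$$\zeta\le\chi,\qquad|x_i|\le|u_i(t)|+\zeta,\qquad\big||u_i(t)|^2-|u_i(s)|^2\big|\le4|x_i|\zeta+\chi^2. \tag{8}$$

**Lemma 1** *Conditionally on $\mathcal F_j$,*
$$\|\zeta\|_4\le K\sqrt{\delta L},\quad\|\chi\|_4\le K\sqrt{\delta d},\quad\|\psi(W')\|_2\le K\delta\sqrt{dL},\quad\|\Delta\|_2\le KL.$$
*Moreover,*
$$E\log\Big(\frac1n\sum_ie^{\ell_i}\Big)=-\frac12\int_{j\delta}^{(j+1)\delta}E|m_t-X_t|^2dt. \tag{9}$$

Identity (9) is a particle version of Duncan's relation between likelihood and filtering error [9].

A particle can win the selection by being close to the signal or by fitting the noise. The second effect is measured by the Gaussian width
$$\omega_j=E\big(\max_ix_i\cdot W_\delta\,\big|\,\mathcal F_j\big).$$
Motion increases this width. Selection decreases it, because the survivors are near-maximizers of a Gaussian field. We test them against an independent copy of the field, a device familiar from the study of multiple peaks [8]. Put
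$$a=\sqrt{\delta L},\qquad\beta=d\delta+L/\delta,\qquad\beta_j=\beta+\omega_j/\delta.$$
Note that $a^2\le\beta$ and $\sqrt{dL}\le\beta$.

**Lemma 2** $\ \sup_jE\beta_j^2\le K\beta^2$.

With the width under control, choosing among $n$ trial paths moves the cloud a distance of order $a$ towards the signal. This is the gain known from evolution strategies [4].

**Lemma 3** *Let $H_j=n^{-1}\sum_i|x_i|^2$. There are a universal $c>0$ and a random variable $\Xi$ such that $H_{j+1}\le H_j+\Xi$ and*
$$E(\Xi|\mathcal F_j)\le-ca\sqrt{H_j}+K\beta_j,\qquad E(\Xi^2|\mathcal F_j)\le K(a^2H_j+\beta_j^2).$$

### 4.1 Related Proofs for the Upper Bound

At any finite time, the errors are bounded by a finite sum of copies of $\chi$, so they have moments of all orders. Standard Gaussian maximal and concentration inequalities are used freely; see [5].

**Proof:** (of Lemma 1) Each $\hat x_i\cdot b_i$ is a real Brownian motion with variance $2t$. Each $\sup_t|b_i(t)|$ has mean at most $K\sqrt{\delta d}$ and sub-Gaussian fluctuations of order $\sqrt\delta$. A union bound and $L\le d$ give the first two estimates.

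Given the $b_i$, the variables in $\psi(W')$ are centered Gaussians with variance at most $\delta\chi^2$. This gives the third estimate.

By unbiasedness, particle $i$ survives with conditional probability at most $nw_i$. Hence $P(\Delta>t|\mathcal F_j)\le n^2e^{-t}$, which gives the fourth.

Finally, let $\ell_i(t)$ be (7) with upper limit $t$. Then $de^{\ell_i(t)}=e^{\ell_i(t)}u_i\cdot dW$, and Itô's formula gives
$$d\log\sum_ie^{\ell_i(t)}=(m-X)\cdot dW-\tfrac12|m-X|^2dt.$$
Taking expectations proves (9). ■

**Proof:** (of Lemma 2) Define the convex function
$$\Phi(y)=\max_i\Big(x_i\cdot y-\frac12\int_0^\delta|u_i|^2dt\Big),$$
which is independent of $W$. At $y=W_\delta$, the term of each survivor is within $\Delta+2\psi$ of the maximum. So, for every $y$,
$$\max_{i\text{ survivor}}x_i\cdot y\le\Phi(W_\delta+y)-\Phi(W_\delta)+\Delta+2\psi.$$
Average over $y\sim N(0,\delta\,\mathrm{Id})$, and put $\Gamma=E_y\Phi(W_\delta+y)-\Phi(W_\delta)$. The next period starts from the points $x_i+b_i(\delta)$ of the survivors. Therefore
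$$\omega_{j+1}\le\Gamma+\Delta+2\psi+\chi\sqrt{2\delta L}. \tag{10}$$

Convexity and the inequality $\Phi(z+y)-\Phi(z)\le\max_ix_i\cdot y$ give $0\le\Gamma\le\omega_j$. Since $W_\delta+y$ has the law of $\sqrt2W_\delta$, the same inequality gives
$$E(\Gamma|\mathcal F_j)=E\big(\Phi(\sqrt2W_\delta)-\Phi(W_\delta)\,\big|\,\mathcal F_j\big)\le(\sqrt2-1)\omega_j.$$
Hence $E\Gamma^2\le(\sqrt2-1)E\omega_j^2$. By (10) and Lemma 1,
$$\|\omega_{j+1}\|_2\le\tfrac23\|\omega_j\|_2+K\delta\beta.$$
As $\omega_0=0$, we get $\|\omega_j\|_2\le K\delta\beta$ for all $j$. ■

**Proof:** (of Lemma 3) All expectations and norms in this proof are conditional on $\mathcal F_j$. Write $H=H_j$. A bar denotes the time average over $[0,\delta]$. Let $s_i=\overline{|u_i|^2}$.

*Step 1: a good particle.* Choose a universal $c\in(0,1/2]$ such that the minimum of $\lceil2n/3\rceil$ independent $N(0,\delta/3)$ variables has mean at most $-3ca$. Put $D=ca\sqrt H$. For every $i$,
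$$s_i\le|x_i|^2+2x_i\cdot\bar b_i+\chi^2.$$

Suppose first that $H\le a^2$ or $\min_i|x_i|^2\le H-D$. Let the index $*$ minimize $|x_i|$, and set
$$\Xi_1=-D+a^2+2x_*\cdot\bar b_*+\chi^2.$$

Otherwise, $|x_i|^2>H-D\ge H/2$ for all $i$. Markov's inequality for the numbers $|x_i|^2-H+D$ gives $\lceil2n/3\rceil$ indices with $|x_i|^2\le H+2D\le2H$. Among them, let $*$ minimize $\hat x_i\cdot\bar B_i$, and set
$$\Xi_1=2D+2x_*\cdot\bar b_*+\chi^2.$$
The variables $\hat x_i\cdot\bar B_i$ are independent $N(0,\delta/3)$. The minimizing index is independent of the minimum and of $B$. Thus $2E(x_*\cdot\bar b_*)\le-3\sqrt2D$.

In both cases,
$$s_*\le H+\Xi_1,\qquad E\Xi_1\le-D+K\beta,\qquad\|\Xi_1\|_2\le K(a\sqrt H+\beta). \tag{11}$$

*Step 2: all survivors are nearly as good.* A survivor satisfies $\ell_i\ge\ell_*-\Delta$. By (7), this implies $s_i\le s_*+\Theta$, where
$$\Theta=\frac2\delta\Big(\Delta+2\psi+\max_{i,i'}(x_i-x_{i'})\cdot W_\delta\Big).$$
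The last maximum has mean $2\omega_j$. Its standard deviation is at most $\sqrt\delta\max|x_i-x_{i'}|\le\sqrt{2\pi}\,\omega_j$. Hence $\|\Theta\|_2\le K\beta_j$.

*Step 3: from averages to endpoints.* Put
$$\Xi_2=\frac1n\sum_i\xi_i\big(|u_i(\delta)|^2-s_i\big),\qquad\Xi=\Xi_1+\Theta+\Xi_2.$$
Then $H_{j+1}\le H+\Xi$. By (8), survivors satisfy $|x_i|\le(H+|\Xi_1|+\Theta)^{1/2}+\zeta$, and so
$$|\Xi_2|\le4\zeta\sqrt H+2|\Xi_1|+2\Theta+7\chi^2.$$
This proves the bound on $E\Xi^2$.

It remains to prove $E\Xi_2\le K\beta_j$. By unbiasedness,
$$E\Xi_2\le2E\sum_iw_ix_i\cdot(B_i(\delta)-\bar B_i)+2E\max_ix_i\cdot(\bar B-B(\delta))+E\chi^2. \tag{12}$$
The second term equals $2\omega_j/\sqrt3$, and the third is at most $Kd\delta$.

For the first term, note that $B_i(\delta)-\bar B_i=\int_0^\delta(t/\delta)dB_i$. Integrate by parts in $B_i$ along the direction $\kappa(t)x_i$, where $\kappa(t)=t^2/(2\delta)$. This gives
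$$E\big[w_ix_i\cdot(B_i(\delta)-\bar B_i)\big]=E\Big[w_i(1-w_i)\Big(|x_i|V_i-\frac{\delta^2}6|x_i|^2\Big)\Big],$$
with $V_i=\hat x_i\cdot\int_0^\delta\kappa\,(dW-b_idt)$. The last factor is at most $3V_i^2/(2\delta^2)$. Also, $E\max_iV_i^2\le K\delta^3L$. So the first term of (12) is at most $K\delta L\le K\beta$. ■

**Proof:** (of the upper bound in Theorem 1) Let $\varphi(H)=(H+\beta^2/a^2)^{3/2}$. For $t\ge-1$, we have $(1+t)^{3/2}\le1+\frac32t+\frac12t^2$. Lemma 3 therefore gives
$$\begin{aligned}
E\big(\varphi(H_{j+1})-\varphi(H_j)\,\big|\,\mathcal F_j\big)&\le-\tfrac32caH_j+K\beta_j\big(\sqrt{H_j}+\beta/a\big)+Ka^2\sqrt{H_j}+Ka\beta_j^2/\beta\\
&\le-caH_j+K\beta_j^2/a,
\end{aligned}$$
where we used $a^2\le\beta\le\beta_j$. Sum over $j$, and use Lemma 2 and $H_0=0$:
$$E\varphi(H_J)-\varphi(0)+ca\sum_{j<J}EH_j\le KJ\beta^2/a. \tag{13}$$

By (9) and Jensen's inequality, the integrated error in period $j$ is at most $-2E(n^{-1}\sum_i\ell_i)=\delta(EH_j+d\delta)$. Hence
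$$R_J\le\frac{K\beta^2}{da^2}+\delta\le K\Big(\frac{d\delta}L+\frac L{d\delta^3}\Big).$$
For later use, (13) also gives, for fixed $d,n,\delta$,
$$EH_J=O(J^{2/3}). \tag{14}$$
■

## 5 The Lower Bounds

We show that even the nearest particle is far from the signal. Put
$$\rho_j=\min_i|u_i^j(\delta)|,\qquad\bar\rho^{\,2}=\liminf_{J\to\infty}\frac1J\sum_{j<J}E\rho_j^2.$$
An average of distant points could still be close to the signal. The first lemma excludes this.

**Lemma 4** $\ \underline R\ge\bar\rho^{\,2}/(Kd)$.

**Lemma 5** *There is a universal $c_0>0$ such that $\bar\rho^{\,2}\ge d^2\delta/(KL)$ whenever $L\le c_0d$.*

Lemma 5 uses only that each period offers $n$ trial paths. It says nothing as $\delta\to0$, and Theorem 2 needs a different argument.

The idea is that unbiased selection moves the cloud only as fast as its internal diversity allows. A population under selection has a similar speed limit, which grows as a power of $\log n$; see [13]. We measure diversity by tilting the cloud with the likelihood of future observations.

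For a probability measure $\eta$ and a function $F$, write
$$\eta^F=\frac{e^F\eta}{\eta(e^F)},\qquad S(\eta,F)=\eta^F(F)-\log\eta(e^F).$$
Thus $S(\eta,F)$ is the relative entropy of $\eta^F$ with respect to $\eta$. If $\eta$ is the empirical measure of $n$ points, then
$$0\le S(\eta,F)\le L. \tag{15}$$

**Lemma 6** *Fix weights $w_i$ and probability measures $\nu_i$, and put $\nu=\sum_iw_i\nu_i$. Given the offspring numbers, draw $\xi_i$ points from each $\nu_i$, all independently. Let $\eta$ be their empirical measure. If $\nu(|F|(1+e^F))<\infty$, then*
$$E\,\eta^F(F)\le\nu^F(F)+\gamma,$$
*where $\gamma=0$ for the multinomial rule and $\gamma=4$ for any negatively correlated rule.*

We now define the tilts. Let $\eta_j$ be the empirical measure of the $n$ error paths in period $j$. Let $E'$ denote expectation over an auxiliary Brownian motion $B'$ only. Fix $\theta\in(0,1]$. For $j,r\ge0$, set
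$$\begin{aligned}
f_{j,0}(x)&=-\tfrac\theta2|x|^2,\qquad F_{j,r}(u)=\ell^j(u)+f_{j,r}(u(\delta)),\\
f_{j,r+1}(x)&=\log E'\exp F_{j+1,r}(x+B'-B^{j+1})+\text{constant}.
\end{aligned} \tag{16}$$
The constant is chosen so that $f_{j,r+1}(0)=0$. The tilt $F_{j,r}$ consists of the likelihood of period $j$ and the next $r$ periods, followed by a quadratic penalty on the error.

The random function $F_{j,r}$ depends only on $W^j$ and on the signal and noise increments of later periods. So it is independent of $\eta_0,\dots,\eta_j$, and its law does not depend on $j$. Put
$$S_{j,r}=ES(\eta_j,F_{j,r}),\qquad\Lambda_{j,r}=E\log\eta_j(e^{F_{j,r}}).$$

Given $j$ and $r$, abbreviate $F=F_{j+1,r}$ and $F^+=F_{j,r+1}$. Conditionally on everything else, draw two consecutive paths:

- draw $u$ from $\eta_j^{F^+}$;
- draw $v$ from the law of $u(\delta)+B'-B^{j+1}$, tilted by $e^F$.

Let $\mathbf E$ denote the total expectation, including these draws. Define
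$$D_{j,r}=\mathbf E[F(u)-F(v)].$$
The same function $F$ is evaluated on both paths.

**Lemma 7** *With $\gamma$ as in Lemma 6,*
$$S_{j,r+1}-S_{j+1,r}\ \ge\ D_{j,r}+\Lambda_{j+1,r}-\Lambda_{j,r}-\gamma.$$

The last lemma shows that $D_{j,r}$ is large whenever some particle is close to the signal.

**Lemma 8** *Suppose that $\delta\le\tau\le\theta\le1$, $L\le d\tau^2$ and $(r+1)\delta\le\tau$. Then, for a universal constant $K_1$,*
$$D_{j,r}\ge\delta\Big(\frac{\theta d}2-K_1d\tau-K_1\theta^2E\rho_j^2\Big).$$

If the cloud stayed too close to the signal, these increments would add up to more entropy than (15) permits.

### 5.1 Related Proofs for the Lower Bounds

**Proof:** (of Lemma 4) Let $T=J\delta$ and $\hat Z=\prod_{j<J}(n^{-1}\sum_ie^{\ell_i^j})$. Let $U_i$ be the error path on $[0,T]$ along the ancestral line of particle $i$ of the last period, and let $w_i$ be its final weight.

Unbiased branching preserves the conditional mean of the weighted measure on ancestral paths. Induction over the periods gives, for any functional $\Psi\ge0$,
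$$E\Big(\hat Z\sum_iw_i\Psi(U_i)\,\Big|\,X,W\Big)=E'\Big[\Psi(U)\exp\Big(\int_0^TU\cdot dW-\frac12\int_0^T|U|^2dt\Big)\Big],$$
where $U=B'-X$.

Take $\Psi(U)=\exp(\frac14\int_0^T|U|^2dt)$, and let $\rho(t)=\min_i|X^i_t-X_t|$. By (9) and Jensen's inequality,
$$-\frac{dT}2R_J+\frac14\int_0^TE\rho(t)^2dt\le E\log E'\exp\Big(\int_0^TU\cdot dW-\frac14\int_0^T|U|^2dt\Big). \tag{17}$$

To bound the right side, let $dO_t=-O_tdt+dW_t$ with $O_0=0$. Integration by parts gives
$$\int_0^TU\cdot dW=\int_0^T(O_T-O_t)\cdot dU_t+\int_0^TU\cdot O\,dt.$$
We have $U\cdot O-\frac14|U|^2\le|O|^2$, and the integral against $dX$ has mean zero. So the right side of (17) is at most
$$E\int_0^T\big(\tfrac12|O_T-O_t|^2+|O_t|^2\big)dt\le dT.$$

In period $j$, $\rho(t)^2\ge\frac12\rho_j^2-4\chi^2$. Thus $\underline R\ge\bar\rho^{\,2}/(4d)-K$. Combining this with $\underline R\ge1$ proves the lemma. ■

**Proof:** (of Lemma 5) In period $j+1$, all starting errors satisfy $|x_i|\ge\rho_j$. Split $b_i(\delta)$ into its components along and orthogonal to $\hat x_i$. This gives
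$$\rho_{j+1}^2\ge\rho_j^2-2\rho_j\zeta+\min_i|b_i(\delta)|^2-\zeta^2.$$
The lower tail bound for chi-square variables gives $E\min_i|b_i(\delta)|^2\ge2\delta(d-2\sqrt{dL})$. By Lemma 1, for $c_0$ small enough,
$$E\rho_{j+1}^2\ge E\rho_j^2-K\sqrt{\delta L}\,E\rho_j+d\delta.$$
By (14), $E\rho_J^2\le EH_J+2d\delta=o(J)$. Averaging over $j$ gives
$$\liminf_{J\to\infty}\frac1J\sum_{j<J}E\rho_j\ge K^{-1}d\sqrt{\delta/L}.$$
The Cauchy–Schwarz inequality completes the proof. ■

**Proof:** (of the lower bound in Theorem 1) If $L\le c_0d$, combine Lemmas 4 and 5. Otherwise $d\delta/L\le1/c_0$, and $\underline R\ge1$ suffices. ■

**Proof:** (of Lemma 6) Let $t_1,\dots,t_n$ be the values of $F$ at the sampled points.

For the multinomial rule, these may be taken independent and identically distributed. Then
$$E\,\eta^F(F)=E[t_1e^{t_1}q(t_1)],\qquad q(t)=E\frac n{e^t+e^{t_2}+\dots+e^{t_n}}.$$
Also $E[e^{t_1}q(t_1)]=1$, so $E\,\eta^F(F)=\nu^F(Fq(F))/\nu^F(q(F))$. Since $q$ is decreasing, this is at most $\nu^F(F)$.

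For a negatively correlated rule, fix $t\in\mathbb R$ and put
$$\hat A=\sum_ie^{t_i}1_{\{t_i>t\}},\qquad\hat C=\sum_ie^{t_i}1_{\{t_i\le t\}}.$$
Let $A$ and $C$ be their means. The sum $A+C=e^z$ does not depend on $t$. Expressing means through tail probabilities gives
$$E\,\eta^F(F)-\nu^F(F)=\int_{\mathbb R}\varepsilon(t)dt,\qquad\varepsilon(t)=E\frac{\hat A}{\hat A+\hat C}-\frac A{A+C}.$$
Trivially, $\varepsilon(t)\le Ce^{-z}$. We may therefore assume $C>0$.

Condition on $(\xi_i)$ and use Definition 1 to get
$$\mathrm{Var}(\hat C)\le n\nu\big(e^{2F}1_{\{F\le t\}}\big)\le e^tC.$$
By concavity, $E[\hat A/(\hat A+C)]\le A/(A+C)$. Since $\hat A$ is either zero or at least $e^t$,
$$\varepsilon(t)\le E\frac{(C-\hat C)^+}{e^t+C}\le\min\big\{Ce^{-t},\ (e^t/C)^{1/2}\big\}.$$
For $t\ge z$, this gives $\varepsilon(t)\le e^{z-t}$. For $t<z$, a geometric mean of two of the bounds gives
$$\varepsilon(t)\le(Ce^{-z})^{1/3}(e^t/C)^{1/3}=e^{(t-z)/3}.$$
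So the integral of $\varepsilon$ is at most $4$. ■

**Proof:** (of Lemma 7) The variational formula for relative entropy gives
$$S(\eta_j,F^+)\ge\eta_j^{F^+}(F)-\log\eta_j(e^F).$$
Both $F=F_{j+1,r}$ and $F_{j,r}$ are independent of $\eta_j$, and they have the same law. Taking expectations, we obtain
$$S_{j,r+1}\ge\mathbf EF(u)-\Lambda_{j,r}. \tag{18}$$

Next, condition on everything before the branching that ends period $j$, and on the whole paths of $X$ and $W$. This fixes $F$ and does not change the offspring law.

Apply Lemma 6 to $\eta_{j+1}$, with $\nu_i$ the law of $u_i^j(\delta)+B'-B^{j+1}$. By (16), the tilted mixture $\nu^F$ selects parent $i$ with probability proportional to
$$w_i\exp f_{j,r+1}(u_i^j(\delta))\ \propto\ \exp F^+(u_i^j).$$
Hence $\nu^F$ is the conditional law of $v$, and
$$S_{j+1,r}+\Lambda_{j+1,r}=E\,\eta_{j+1}^F(F)\le\mathbf EF(v)+\gamma. \tag{19}$$
Subtract (19) from (18). ■

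**Proof:** (of Lemma 8)

*Step 1: the form of the tilt.* Measure time from $(j+1)\delta$. Let $B$ and $W$ be the signal and noise increments on $[0,t_1]$, where $t_1=(r+1)\delta\le\tau$. Define
$$\dot P_t=P_t^2-1,\qquad P_{t_1}=\theta,\qquad g_t=\int_t^{t_1}\exp\Big(-\int_t^sP\Big)(dW_s+P_sdB_s).$$
Then $\theta\le P_t\le\min\{1,2\theta\}$ and $E|g_t|^2\le2d\tau$.

For $v=x+B'-B$ and $\alpha_t=g_t-P_tv_t$, completing the square gives
$$\begin{aligned}
&\int_0^{t_1}v\cdot dW-\frac12\int_0^{t_1}|v|^2dt-\frac\theta2|v_{t_1}|^2\\
&\qquad=-\frac{P_0}2|x|^2+g_0\cdot x+\int_0^{t_1}\alpha\cdot dB'-\frac12\int_0^{t_1}|\alpha|^2dt+C,
\end{aligned}$$
where $C$ depends only on $(B,W)$. For smooth $(B,W)$, this is Itô's formula for $-\frac12P_t|v_t|^2+g_t\cdot v_t$. The general case follows by uniform approximation. Indeed, after integration by parts, the terms that involve $x$ or $B'$ are continuous in probability in $(B,W)$.

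The same identity holds with starting time $\delta$. Since $\alpha$ is affine in $B'$, Girsanov's theorem applies and gives
$$f_{j,r+1}(x)=-\tfrac12P_0|x|^2+g_0\cdot x,\qquad f_{j+1,r}(x)=-\tfrac12P_\delta|x|^2+g_\delta\cdot x. \tag{20}$$
It also describes the tilted path. Under $\mathbf E$, with $x=u(\delta)$,
$$y_t:=v_t-x=\tilde B_t-B_t+\int_0^t\alpha_sds,\qquad0\le t\le\delta,$$
where $\tilde B$ is a Brownian motion independent of $u$, the signal and the noise.

Put
$$Q=\mathbf E|x|^2,\qquad\mathcal E=d\tau+\theta^2Q.$$
Gronwall's inequality gives $\mathbf E|\alpha_t|^2\le K\mathcal E$ on $[0,\delta]$.

The law of the selected point $x$ depends on $B$ only through $g_0$. The derivative of its conditional mean with respect to $g_0$ is its conditional covariance matrix. Moreover, $\mathrm{Cov}(g_0,B_t)$ is the identity matrix times a number in $[0,2\theta\delta]$. Gaussian integration by parts therefore gives
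$$0\le\mathbf E(x\cdot B_t)\le2\theta\delta Q,\qquad0\le t\le\delta. \tag{21}$$

*Step 2: the three parts of $F(u)-F(v)$.* By (20), the endpoint part is
$$\tfrac12P_\delta|y_\delta|^2+(P_\delta x-g_\delta)\cdot y_\delta.$$
We have
$$\mathbf E|y_\delta|^2\ge\tfrac12\mathbf E|\tilde B_\delta-B_\delta|^2-K\delta^2\mathcal E=d\delta-K\delta^2\mathcal E.$$
In the scalar product, the terms with $\tilde B_\delta$ and the term $g_\delta\cdot B_\delta$ have mean zero. The remaining terms are bounded by (21) and the Cauchy–Schwarz inequality. So the endpoint part has expectation at least
$$\tfrac12\theta d\delta-K\delta\mathcal E. \tag{22}$$

The noise part is
$$\int_0^\delta(u-x)\cdot dW-\int_0^\delta(\tilde B-B)\cdot dW-\int_0^\delta\alpha_t\cdot(W_\delta-W_t)dt.$$
The first integral is bounded in absolute value by $\psi(W^{j+1})$, formed with the paths of period $j$. By Lemma 1, this has mean at most $K\delta\sqrt{dL}\le K\delta d\tau$. The second integral has mean zero. The third has mean at most $K\delta\sqrt{\mathcal Ed\delta}\le K\delta\mathcal E$ in absolute value. So the noise part has expectation at least $-K\delta\mathcal E$.

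The quadratic part is $\frac12\int_0^\delta(|v_t|^2-|u(t)|^2)dt$. By (21) and $\delta\le\theta$,
$$\mathbf E(|v_t|^2-|x|^2)\ge2\mathbf E(x\cdot y_t)\ge-4\theta\delta Q-K\delta\sqrt{Q\mathcal E}\ge-K\mathcal E.$$
By (8) and Lemma 1 for period $j$,
$$\mathbf E(|u(t)|^2-|x|^2)\le\mathbf E(4|x|\zeta+5\chi^2)\le K\big(\sqrt{Q\delta L}+d\delta\big)\le K\mathcal E,$$
since $\delta L\le\theta^2d\tau$. Adding the three parts gives
$$D_{j,r}\ge\tfrac12\theta d\delta-K\delta(d\tau+\theta^2Q). \tag{23}$$

*Step 3: a bound on $Q$.* Let $u_*$ be the path of period $j$ with $|u_*(\delta)|=\rho_j$. By (15),
$$\eta_j^{F^+}(F^+)\ge\log\eta_j(e^{F^+})\ge F^+(u_*)-L.$$
The path $u_*$ is independent of $W^j$ and $g_0$, so
$$EF^+(u_*)\ge-2\theta E\rho_j^2-Kd\delta^2.$$
In the other direction, (7) and (20) give
$$F^+(u)\le\psi(W^j)+(g_0+W^j_\delta)\cdot x-\frac\theta2|x|^2\le\psi(W^j)+\frac{|g_0+W_\delta^j|^2}\theta-\frac\theta4|x|^2.$$
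Take expectations and combine these three inequalities. Since $L$, $d\delta^2$ and $\delta\sqrt{dL}$ are all at most $d\tau$, we get
$$\theta^2Q\le8\theta^2E\rho_j^2+Kd\tau.$$
Substituting this in (23) proves the lemma. ■

**Proof:** (of Theorem 2) For $\delta\ge\delta_*$, both claims follow from Theorem 1. Assume $\delta<\delta_*$. Set $\tau=\delta_*$ for the multinomial rule, and $\tau=\max\{\delta_*,1/(d\delta)\}$ for a negatively correlated rule. In both cases,
$$\delta\le\tau,\qquad L\le d\tau^2,\qquad\gamma/\delta\le4d\tau,$$
and we must show that $\underline R\ge1/(K\tau)$.

Let $\epsilon=1/(4(K_1+6))$. If $\tau>\epsilon$, then $\underline R\ge1$ suffices. Otherwise take $\theta=\tau/\epsilon\le1$ and $r_0=\lfloor\tau/\delta\rfloor$.

Sum the inequality of Lemma 7 over $0\le j<J$ and $0\le r<r_0$. The left side telescopes along each of the $J+r_0-1$ diagonals on which $j+r$ is constant. By (15) and Lemma 8,
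$$(J+r_0)L\ge r_0\delta\sum_{j<J}\Big(\frac{\theta d}2-(K_1+4)d\tau-K_1\theta^2E\rho_j^2\Big)+\sum_{r<r_0}(\Lambda_{J,r}-\Lambda_{0,r}).$$

Each $\Lambda_{0,r}$ is finite. By Jensen's inequality, (20) and (14),
$$\Lambda_{J,r}\ge E\,\eta_J(F_{J,r})\ge-K(EH_J+d)=-o(J).$$
Divide by $Jr_0\delta$ and let $J\to\infty$. Since $L/(r_0\delta)\le2L/\tau\le2d\tau$, we obtain
$$K_1\theta^2\bar\rho^{\,2}\ge\frac{\theta d}2-(K_1+6)d\tau=\frac{\theta d}4.$$
Thus $\bar\rho^{\,2}\ge d/(K\tau)$, and Lemma 4 completes the proof. ■

## 6 Convergence to the Limit Model

We return to the FM model. Rescale each path $x$ as $(x_{st_\lambda}-x_0)/x_\lambda$. Over a fixed number of periods, the algorithm evaluates only finitely many likelihoods. It is therefore enough to prove local asymptotic normality along finitely many paths.

**Lemma 9** *Fix the paths of the signal and of finitely many particles, depending on $\lambda$. Suppose that their rescaled versions converge uniformly on a bounded interval to continuous paths $X$ and $X^i$. Put $u_i=X^i-X$. Then the log-likelihood ratios of the particles to the signal converge jointly in law, as processes, to*
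$$\int_0^tu_i\cdot dW-\frac12\int_0^t|u_i|^2ds.$$

### 6.1 Related Proofs for the Convergence

**Proof:** (of Lemma 9) Work in rescaled time. Let $A_k^{(l)}$ be the compensator of $Y_k^{(l)}$. Let $1+q_{ik}^{(l)}$ be the ratio of $h_k$ at coordinate $l$ of particle $i$ to $h_k$ at coordinate $l$ of the signal. By (2), the log-likelihood ratio is
$$\sum_{l,k}\int\log(1+q_{ik}^{(l)})\,d(Y_k^{(l)}-A_k^{(l)})+\sum_{l,k}\int\big[\log(1+q_{ik}^{(l)})-q_{ik}^{(l)}\big]dA_k^{(l)}.$$
Uniformly on the interval,
$$q_{ik}^{(l)}=x_\lambda\Big(\frac{h_k'(x_0)}{h_k(x_0)}u_i^{(l)}+o(1)\Big),\qquad dA_k^{(l)}=\lambda t_\lambda\big(h_k(x_0)+o(1)\big)ds.$$
By (3), $\lambda It_\lambda x_\lambda^2=1$. Hence the second sum tends to $-\frac12\int|u_i|^2ds$.

The first sums are martingales with jumps of size $O(x_\lambda)$. Their predictable covariations tend to $\int u_i\cdot u_{i'}\,ds$. The martingale central limit theorem [10, Theorem 7.1.4] gives the result. ■

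**Proof:** (of Theorem 3) The rescaled diffusion has drift tending to zero and diffusion coefficient tending to one, locally uniformly. Its coefficients have uniformly linear growth. So, from convergent starting points, the signal and particle paths of one period converge in law to independent Brownian motions.

By Skorokhod representation and Lemma 9, the weights converge jointly with the paths. In the limit, the $u_i$ are almost surely linearly independent. Given the paths, $(\ell_i)$ is thus a nondegenerate Gaussian vector, and the final weights have a density on the simplex. The offspring law is therefore continuous at the limiting weights almost surely.

Induction over the $J$ periods gives convergence in law of the whole system. The linear growth bound gives uniformly bounded fourth moments for the suprema of all rescaled paths. Since $m_t$ is a convex combination of the particles, its squared error is uniformly integrable. This proves the first assertion.

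For the optimal filter, fix a rescaled time $t$ and take $N$ particles without branching. We use two comparisons.

- Project their weighted mean onto a fixed ball. This is a randomized estimator, so its error is at least the optimal error.
- Replace one particle by the signal itself. The weighted mean is then the conditional mean of $X_t$ given the observations and the unordered collection of paths. Its error is at most the optimal error.

By the preceding argument, both errors converge as $\lambda\to\infty$ to their counterparts in the limit model. As $N\to\infty$, both weighted means converge almost surely to the Kalman–Bucy mean, by the law of large numbers and the Kallianpur–Striebel formula.

In the first comparison, use dominated convergence and then let the radius of the ball tend to infinity. In the second, use Fatou's lemma. The rescaled optimal error therefore tends to $d\tanh t$. It is bounded by the second moment of the rescaled signal, so the limit may be integrated in $t$. ■

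## 7 Conclusions

For $d$ independent, identical assets in the ultra-high frequency limit, the bootstrap filter with $2\le n\le e^d$ particles and its best period $\delta\le1$ loses a factor of exact order $\sqrt{d/\log n}$ against the optimal filter. The period $\sqrt{\log n/d}$ achieves this order for every unbiased rule with constant population. For the bootstrap filter, shorter periods cannot improve it.

Some cases remain open. For minimal variance branching, the matching lower bound is proved only when $\delta\ge(d\log n)^{-1/2}$. Branching times chosen from the weights are not covered, nor are correlated assets or horizons that grow with $\lambda$ in the units (3). It would also be interesting to find the exact limit of the risk as $\log n/d$ tends to a positive constant.

## References

[1] A. Bain and D. Crisan (2009). *Fundamentals of Stochastic Filtering*. Springer, New York.

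[2] T. Bengtsson, P. Bickel and B. Li (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections* **2**, 316–334.

[3] A. Beskos, D. Crisan and A. Jasra (2014). On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* **24**, 1396–1445.

[4] H.-G. Beyer (2001). *The Theory of Evolution Strategies*. Springer, Berlin.

[5] S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

[6] S. Chatterjee and P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

[7] N. Chopin, S. S. Singh, T. Soto and M. Vihola (2022). On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* **50**, 3197–3222.

[8] J. Ding, R. Eldan and A. Zhai (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **43**, 3468–3493.

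[9] T. E. Duncan (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* **19**, 215–220.

[10] S. N. Ethier and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley, New York.

[11] M. Gerber, N. Chopin and N. Whiteley (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* **47**, 2236–2260.

[12] D. Kelly and A. M. Stuart (2016). Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. arXiv:1611.08761.

[13] R. A. Neher and O. Hallatschek (2013). Genealogies of rapidly adapting populations. *Proc. Natl. Acad. Sci. USA* **110**, 437–442.

[14] P. Rebeschini and R. van Handel (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* **25**, 2809–2866.

[15] C. Snyder, T. Bengtsson, P. Bickel and J. Anderson (2008). Obstacles to high-dimensional particle filtering. *Monthly Weather Review* **136**, 4629–4640.

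[16] S. C. Surace, A. Kutschireiter and J.-P. Pfister (2019). How to avoid the curse of dimensionality: Scalability of particle filters with and without importance weights. *SIAM Review* **61**, 79–91.

[17] J. Xiong and Y. Zeng (2011). A branching particle approximation to a filtering micromovement model of asset price. *Stat. Inference Stoch. Process.* **14**, 111–140.

[18] Y. Zeng (2003). A partially observed model for micromovement of asset prices with Bayes estimation via filtering. *Mathematical Finance* **13**, 411–444.

[19] Y. Zhu, C. Wang, M. Chen and Y. Lu (2026). Stein guidance without gradients: Discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654.
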